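# Tracking forecasts on many time scales: The memory needed to learn an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth fictitious play in which the opponents are forecast by a convex combination of $L$ running averages of their moves, each with its own step size. Convergence criteria were known for $L=1$ and $L=2$. We give a necessary and sufficient criterion for every $L\ge2$. The weights define a chain of $L$ discs covering $[0,1]$, and a nondegenerate equilibrium is reached with positive probability, for suitable step sizes, if and only if no reciprocal eigenvalue of the best response Jacobian lies in a disc. Thus a real eigenvalue greater than one is the only obstacle that more averages cannot remove. One explicit forecast, whose memory grows arbitrarily slowly, learns all other nondegenerate equilibria of all games. If the Jacobian has no eigenvalue in $[1,\infty)$ anywhere, this forecast converges with probability one from every initial condition. It is also weakly calibrated for sequences that react arbitrarily strongly to it, under the same condition. We compute the tradeoff between memory and universality exactly. For instance, with two players and $m\ge3$ moves each, $\lceil m/2\rceil$ averages are sufficient and sometimes necessary. Finally, we construct an open set of games such that any given weighting of the past fails in almost all of them.

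**Keywords** Learning in games · Fictitious play · Forecasting · Calibration · Multiple time scales · Stochastic approximation

## 1 Introduction

A forecast may change the event it describes. If a road is announced to be clear with probability 70%, drivers take it, and the announcement becomes false. A forecaster who reports an average of past outcomes may then chase the consequences of her own reports forever. This is what happens in fictitious play, where each player responds to the empirical frequencies of the others. Smooth fictitious play converges in zero-sum and potential games (Hofbauer & Sandholm, 2002), but it cycles in the games of Shapley (1964) and Jordan (1993). Locally, the matter is decided by the eigenvalues of the Jacobian of the smoothed best response. An equilibrium is reached with positive probability if all of them have real part less than one, and with probability zero if one has real part greater than one (Benaïm & Hirsch, 1999).

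Hart and Mas-Colell (2003) showed that such failures are shared by a large class of uncoupled dynamics. They can be avoided by random search (Foster & Young, 2003; Germano & Lugosi, 2007), or by calibrated forecasts computed through fixed point problems (Kakade & Foster, 2004; Foster & Hart, 2018). A different line of work keeps the simple structure of the dynamics and adds a few state variables (Shamma & Arslan, 2005). Toonsi and Shamma (2025) show that any regular completely mixed equilibrium is locally stable for some dynamics of this kind designed for the game. They also give two games that no single such design stabilizes.

Our starting point is the work of Mannor, Shamma, and Arslan (2007). They consider the *tracking forecast*, a running average that favors recent outcomes, and prove that it is weakly calibrated when the reaction to the forecast is a slowly changing contraction. They also show that mixing it with the empirical frequencies enlarges the set of equilibria that smooth fictitious play can reach. So two averages do more than one. It is natural to ask how far averaging can go, and what each additional average buys.

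We answer both questions. Say that a direction is *self-reinforcing* if moving the forecast in that direction moves the response in exactly the same direction, and at least as far. Our main result is that a nondegenerate equilibrium can be learned by a combination of tracking forecasts if and only if it has no self-reinforcing direction. Every instability due to complex eigenvalues, however strong, disappears when enough time scales are used. The number of time scales is given by a geometric criterion, and no knowledge of the game is needed if that number is allowed to grow.

Several ingredients have precedents. Leslie and Collins (2003) assign different time scales to different players, whereas here all players use the same forecast. Peng (2025) and Fishelson et al. (2025) obtain calibration by randomizing among averages on many scales, whereas we combine the averages deterministically. Our convergence proof uses the homotopy behind the tracing procedure of Harsanyi (1975). In the control of deterministic maps, stabilization by averaging past states was studied by Dmitrishin and Khamitova (2013), and real eigenvalues greater than one are a known obstacle to delayed feedback (Ushio, 1996).

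### 1.1 Outline of the paper

Section 2 defines the forecasts. In Section 3 we treat a single forecaster and prove a global tracking theorem, in which a spectral condition replaces the contraction assumption. Section 4 turns to games. It contains the global convergence theorem, the disc criterion, the characterization of learnable equilibria, the memory bounds, and the games in which all averages fail. Examples are given in Section 5. Appendix A states the two results from stochastic approximation that we use, and Appendix B contains the proofs that rely on them.

**Notation:**

- $|x|$ is the Euclidean norm.
- $\Delta\subset\mathbb R^n$ is a probability simplex or a finite product of simplices, and $d$ is its diameter.
- Interiors are relative to the affine hull of $\Delta$. The Jacobian $\nabla h$ of a map $h:\Delta\to\Delta$ acts on the tangent space of $\Delta$.
- $\sigma$ is the logit function, $\sigma(y)_i=e^{y_i}/\sum_je^{y_j}$.

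## 2 Combined forecasts

### 2.1 Prediction set-up

At stage $k=0,1,\dots$, a forecast $f(k)\in\Delta$ is made, and an outcome $x(k)$, which is a vertex of $\Delta$, is then observed. We write $p(k)$ for the conditional expectation of $x(k)$ given the past. The forecasts are *weakly calibrated* (Kakade & Foster, 2004) if

$$\frac1K\sum_{k<K}\chi(f(k))\,(x(k)-f(k))\to0$$

for every Lipschitz function $\chi$. By the strong law for martingales, this holds almost surely whenever $f(k)-p(k)\to0$ almost surely. We will prove the latter property.

### 2.2 Tracking forecasts and their combinations

The *tracking forecast with gain* $\lambda_\ell\ge1$ starts at an arbitrary point of $\Delta$ and follows

$$f_\ell(k+1)=f_\ell(k)+a_\ell(k)\,(x(k)-f_\ell(k)),\qquad a_\ell(k)=\min\Big\{1,\frac{\lambda_\ell}{k+1}\Big\}.\tag{1}$$

This is the modified tracking forecast of Mannor et al. (2007), with its first steps truncated so that it stays in $\Delta$. Gain one gives the empirical frequencies, $q(k)$.

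**Definition 2.1.** A **combined forecast of order** $L$ is

$$f(k)=\sum_{\ell=0}^{L-1}w_\ell f_\ell(k),$$

with gains $1\le\lambda_0\le\dots\le\lambda_{L-1}$ and positive weights $w_\ell$ that sum to one.

The order is the number of vectors kept in memory. Two particular schemes will be used.

**Dyadic forecast of order $L$:** The combined forecast with $\lambda_\ell=2^\ell$ and $w_\ell=1/L$.

**Growing dyadic forecast:** Fix times $k_0=0$, $k_1\ge4$, and $k_{\ell+1}\ge4k_\ell$. At time $k_\ell$, start a tracking forecast $f_\ell$ with gain $2^\ell$, initialized for $\ell\ge1$ at $f_{\ell-1}(k_\ell)$. The forecast is the mean of the $L(k)$ tracking forecasts started so far.

The times $k_\ell$ may be arbitrarily sparse, so $L(k)$ may grow arbitrarily slowly.

Let $g_\ell(k)\in\Delta$ solve (1) with $p(k)$ in place of $x(k)$, with the same starting time and starting value as $f_\ell$.

**Lemma 2.1.** *For each of the schemes above, almost surely, for all large $k$ and all $\ell$ in use at time $k$,*

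$$|f_\ell(k)-g_\ell(k)|\le\sqrt{6n\lambda_\ell\log k/k}.$$

**Proof:** The difference equals $\sum_{j<k}\omega_j(x(j)-p(j))$, summed from the starting time, where $\omega_j=a_\ell(j)\prod_{j<i<k}(1-a_\ell(i))$. These weights have sum at most one. They are nondecreasing in $j$ because $\lambda_\ell\ge1$. Hence $\sum_j\omega_j^2\le a_\ell(k-1)\le\lambda_\ell/k$. By Azuma's inequality, a given coordinate exceeds $\sqrt{6\lambda_\ell\log k/k}$ in absolute value with probability at most $2k^{-3}$. There are $O(\log k)$ values of $\ell$, so the Borel–Cantelli lemma applies. □

## 3 Calibration under strong feedback

In this section the outcome reacts to the forecast. We describe the admissible reactions in Section 3.1, state the tracking theorem in Section 3.2, and prove it in Section 3.3.

### 3.1 A class of outcome sequences

For continuous $h:\Delta\to\Delta$, $t\in[0,1]$, and $c\in\Delta$, Brouwer's theorem gives a solution $y\in\Delta$ of

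$$y=(1-t)c+t\,h(y).\tag{2}$$

**Definition 3.1.** Let $C\ge1$. The map $h$ is **$C$-regular** if for all $t$ and $c$, every solution $y$ of (2), and every $f\in\Delta$,

$$|h(f)-h(y)|\le C\,|f-(1-t)c-t\,h(f)|.\tag{3}$$

In that case $h(y)$ is the same for all solutions, and we denote it by $P_h(t,c)$. Taking $t=1$ shows that $h$ has a unique fixed point $p^*$ and that

$$|h(f)-p^*|\le C\,|f-h(f)|.\tag{4}$$

A contraction with constant $\gamma<1$ is $1/(1-\gamma)$-regular. But regularity does not require a small Jacobian.

**Proposition 3.1.** *Let $h$ be continuously differentiable, with values in the interior of $\Delta$. If $\nabla h(f)$ has no eigenvalue in $[1,\infty)$ for any $f\in\Delta$, then $h$ is $C$-regular for some $C$. The constant can be chosen uniformly over any $C^1$-compact family of such maps.*

**Proof:** The matrix $I-t\nabla h(f)$ is invertible for all $t\in[0,1]$ and $f\in\Delta$. Fix $c$. For $t>0$, the solutions of (2) are interior. By the implicit function theorem and compactness, their number is finite and locally constant in $t\in(0,1]$. For small $t$, the right side of (2) is a contraction. So (2) has exactly one solution for every $t\in[0,1]$.

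Since $h$ is Lipschitz, it suffices to prove (3) with $|f-y|$ on the left. If no constant works, there are $t_j$, $c_j$, corresponding solutions $y_j$, and points $f_j\ne y_j$ such that

$$|f_j-y_j-t_j(h(f_j)-h(y_j))|=o(|f_j-y_j|).$$

Pass to a subsequence along which $t_j,c_j,y_j,f_j$ converge to $t,c,y,f$. Both $f$ and $y$ solve (2), so $f=y$. Any limit of the unit vectors $(f_j-y_j)/|f_j-y_j|$ then lies in the kernel of $I-t\nabla h(y)$, a contradiction. For a compact family, let $h$ also vary along the sequence. □

**Regular feedback sequences:** Any sequence with $p(k)=h_k(f(k))$, where the maps $h_k$ may depend on the past, are all $C$-regular, and satisfy

$$\sup_{f\in\Delta}|h_{k+1}(f)-h_k(f)|\le\frac B{k+1}$$

for some finite, possibly random, $B$.

This class contains the bounded rate sequences of Mannor et al. (2007), in which $h_k$ is a contraction driven by a slow hidden state. The forecaster knows nothing about $h_k$.

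### 3.2 The tracking theorem

**Theorem 3.1.** *For every regular feedback sequence, the following hold almost surely.*

1. *The growing dyadic forecast satisfies $f(k)-p(k)\to0$, and so it is weakly calibrated.*
2. *The dyadic forecast of order $L\ge24C$ satisfies*
$$|f(k)-p(k)|\le\frac{C_1B}{L}+O\Big(\sqrt{\frac{\log k}{k}}\Big),$$
*where $C_1=48C(1+C)e^{12C}$.*

The idea is as follows. On the time scale of $f_r$, the slower averages are nearly constant and the faster ones nearly equal the current response. The forecast therefore nearly solves (2), with $t$ the weight of the fast averages. By regularity, $f_r$ influences the resulting response with a gain of at most $C/L$. So each time scale faces only weak feedback.

### 3.3 Proof of Theorem 3.1

We first prove a pathwise estimate. Put $b=(1+C)B$.

**Lemma 3.1.** *Let $L\ge24C$ and $2^L\le K\le K'$. Suppose the tracking forecasts with gains $1,2,\dots,2^{L-1}$ have started by time $K$, and set $e(k)=f(k)-\frac1L\sum_{\ell<L}g_\ell(k)$. Let $\psi(k)=\alpha+\alpha'/\sqrt k$, with $\alpha,\alpha'\ge0$, satisfy $\psi(K)\ge d$ and*

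$$|e(k)|+3b/L\le\psi(k),\qquad K\le k\le K'.$$

*Then $|f(k)-p(k)|\le16Ce^{12C}\psi(k)$ for $K\le k\le K'$.*

**Proof:**

*Step 1: A target for each time scale.* For $0\le r<L$, let $t_r=(L-r)/L$. Let $c_r(k)$ be the mean of $g_0(k),\dots,g_{r-1}(k)$, with $c_0$ an arbitrary constant point. Define

$$P_r(k)=P_{h_k}(t_r,c_r(k)),\qquad D_\ell(k)=|p(k)-g_\ell(k)|.$$

We omit the argument $k$ where possible. Since

$$f-(1-t_r)c_r-t_rp=e+\frac1L\sum_{\ell\ge r}(g_\ell-p),$$

regularity gives

$$|p-P_r|\le C|e|+\frac CL\sum_{\ell\ge r}D_\ell.\tag{5}$$

Next, let $y'$ solve (2) for $h_{k+1}$, $t_r$, and $c_r(k+1)$. Applying (3) to $h_k$ at the point $y'$ gives

$$|h_k(y')-P_r(k)|\le C(1-t_r)|c_r(k+1)-c_r(k)|+\frac{CB}{k+1}.$$

Also $P_r(k+1)=h_{k+1}(y')$ is within $B/(k+1)$ of $h_k(y')$. As $a_\ell=2^\ell/(k+1)$, we obtain

$$|P_r(k+1)-P_r(k)|\le a_r\Big(b2^{-r}+\frac CL\sum_{\ell<r}2^{\ell-r}D_\ell\Big).\tag{6}$$

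*Step 2: Weights on the time scales.* Let $\kappa=1+12C/L\le3/2$ and $u_r=\kappa^{L-r}$, so that $1\le u_r\le e^{12C}$. Summing geometric series,

$$\frac CL\sum_{\ell\ge r}u_\ell\le\frac CL\,\frac{\kappa}{\kappa-1}\,u_r\le\frac{u_r}8,\qquad\frac CL\sum_{\ell<r}2^{\ell-r}u_\ell\le\frac{3C}Lu_r\le\frac{u_r}8.\tag{7}$$

*Step 3: Induction on $k$.* We claim that

$$|g_r(k)-P_r(k)|\le b2^{-r}+12Cu_r\psi(k)\quad\text{for all }r.\tag{8}$$

This holds at $K$ because $\psi(K)\ge d$. Suppose it holds at $k$. Let $\delta\ge0$ be the least number such that $D_\ell\le b2^{-\ell}+u_\ell\delta$ for all $\ell$. By (5) and (7),

$$|p-P_r|\le C(|e|+2b/L)+u_r\delta/8.\tag{9}$$

Adding (8) and (9) gives $D_r\le b2^{-r}+u_r(13C\psi+\delta/8)$. Hence $\delta\le13C\psi+\delta/8$, and so $\delta\le15C\psi$.

By (7), the bracket in (6) is at most $b2^{-r}+Cb/L+u_r\delta/8$. Its sum with the right side of (9) is at most

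$$b2^{-r}+C\psi+u_r\delta/4\le b2^{-r}+\tfrac25\cdot12Cu_r\psi.$$

Now write

$$g_r(k+1)-P_r(k+1)=(1-a_r)(g_r-P_r)+a_r(p-P_r)-(P_r(k+1)-P_r(k)).$$

The norm of this vector is therefore at most $b2^{-r}+12Cu_r\psi(k)(1-\frac35a_r)$. Since $a_r\ge1/(k+1)$ and $1-\frac35x\le\sqrt{1-x}$ on $[0,\frac12]$,

$$\psi(k)\big(1-\tfrac35a_r\big)\le\psi(k)\sqrt{k/(k+1)}\le\psi(k+1).$$

This proves (8) at $k+1$. Thus $\delta\le15C\psi$ throughout $[K,K']$, and

$$|f-p|\le|e|+\frac1L\sum_\ell D_\ell\le|e|+\frac{2b}L+e^{12C}\delta\le16Ce^{12C}\psi.\qquad\square$$

We now work on the event of Lemma 2.1. For part 2 of the theorem, fix $K\ge2^L$ beyond which the bound of that lemma holds. For any $K'\ge K$, apply Lemma 3.1 with

$$\alpha=3b/L,\qquad\alpha'=d\sqrt K+\sqrt{6n2^L\log K'},$$

and evaluate its conclusion at $k=K'$.

For part 1, fix an integer $Q\ge2$. For large $K'$, take $K=\lceil K'/Q\rceil$ and $L=L(K)$. All gains in use at time $k\ge1$ are at most $\sqrt k$. So $2^L\le K$, and the bound of Lemma 2.1 tends to zero. At most $1+\log_4Q$ tracking forecasts are added during $[K,K']$, and they change $f$ by at most $d(1+\log_4Q)/L$. As $K'\to\infty$ we have $L\to\infty$, so Lemma 3.1 applies with $\alpha\to0$ and $\alpha'=d\sqrt K$. Therefore

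$$\limsup_{K'\to\infty}|f(K')-p(K')|\le16Ce^{12C}d/\sqrt Q.$$

Since $Q$ is arbitrary, the proof is complete. □

## 4 Combined forecasts in repeated games

### 4.1 The learning model

Consider a finite game with any number of players, and let $\Delta$ be the product of their strategy simplices. For $f\in\Delta$, let $U_i(f)$ be the vector of expected payoffs of player $i$'s moves when the others play independently according to $f$. Fix a smoothing level $\tau>0$. The smoothed best response $\beta:\Delta\to\Delta$ has components

$$\beta_i(f)=\sigma(U_i(f)/\tau).$$

An *equilibrium* is a fixed point $p^*$ of $\beta$. As in Mannor et al. (2007), this is a Nash equilibrium of the game in which each player also receives $\tau$ times the entropy of her strategy. It is *nondegenerate* if $1$ is not an eigenvalue of $\nabla\beta(p^*)$. A *self-reinforcing direction* at $f$ is an eigenvector of $\nabla\beta(f)$ with an eigenvalue in $[1,\infty)$.

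In smooth fictitious play with a given forecast, the players draw their moves independently from

$$p(k)=\beta(f(k)),$$

and $x(k)$ is the resulting profile. The forecast of each player is computed from that player's moves alone, and no player uses the payoffs of another.

**Definition 4.1.** A forecast **learns** the equilibrium $p^*$ if $f(k)\to p^*$ with positive probability.

On this event the strategies $p(k)$ also converge to $p^*$, and almost surely so do the empirical frequencies $q(k)$.

### 4.2 Convergence with probability one

**Theorem 4.1.** *Suppose that no point of $\Delta$ has a self-reinforcing direction. Then the game has a unique equilibrium $p^*$. Under the growing dyadic forecast, and from any initial condition, $f(k)$, $p(k)$, and $q(k)$ converge to $p^*$ almost surely. The same holds for the dyadic forecast of any sufficiently large order, with error $O(\sqrt{\log k/k})$.*

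**Proof:** By Proposition 3.1, $\beta$ is regular. Apply Theorem 3.1 with $h_k=\beta$ and $B=0$, and then use (4). This gives the claims for $f(k)$ and $p(k)$. The claim for $q(k)=f_0(k)$ follows from Lemma 2.1, because $g_0(k)$ is the mean of $p(0),\dots,p(k-1)$. □

### 4.3 Which equilibria can be learned

For an equilibrium $p^*$, define the set of reciprocal eigenvalues

$$\mathcal R(p^*)=\{1/\mu:\ \mu\ne0\text{ is an eigenvalue of }\nabla\beta(p^*)\}.$$

The *margin* of $p^*$ is the distance from $\mathcal R(p^*)$ to $[0,1]$. It is positive exactly when $p^*$ has no self-reinforcing direction.

Given the weights of a combined forecast, let $t_r=\sum_{\ell\ge r}w_\ell$, so that $1=t_0>\dots>t_L=0$. Let $\mathbb D_r\subset\mathbb C$ be the closed disc with diameter $[t_{r+1},t_r]$.

**Theorem 4.2.** *Let $p^*$ be nondegenerate, and consider combined forecasts of order $L\ge2$ with given weights.*

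1. *Let $R>1$. If $\mathcal R(p^*)$ is at distance more than $R^{-1/2}$ from every disc $\mathbb D_r$, then $p^*$ is learned whenever $\lambda_{\ell+1}\ge R\lambda_\ell$ for all $\ell$.*
2. *If $\mathcal R(p^*)$ meets some disc $\mathbb D_r$, then $p^*$ is not learned for any choice of gains.*

*For $L=1$ the same holds, provided that in part 2 the set $\mathcal R(p^*)$ meets the interior of the disc.*

The proof is in Appendix B. For $L=1$, avoiding the disc means $\operatorname{Re}\mu<1$, which is the classical criterion. For $L=2$, write $\gamma=w_1$ and $\mu=1+a+ib$. Avoiding the two discs means

$$a\gamma<1-\gamma\qquad\text{and}\qquad\frac a{a^2+b^2}<\frac\gamma{1-\gamma},$$

which is the condition in Theorem 4.2 of Mannor et al. (2007). Part 2 shows that comparable gains never learn an equilibrium that widely separated gains cannot.

We can now characterize the equilibria that combined forecasts learn.

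**Theorem 4.3.** *For a nondegenerate equilibrium $p^*$, the following are equivalent:*

1. *$p^*$ has no self-reinforcing direction;*
2. *The dyadic forecast of every sufficiently large order learns $p^*$;*
3. *Some combined forecast learns $p^*$.*

*The growing dyadic forecast learns every such equilibrium, in every game and for every $\tau>0$.*

**Proof:** Clearly 2 implies 3. A real eigenvalue $\mu>1$ has $1/\mu\in(0,1)$, so Theorem 4.2 shows that 3 implies 1.

Assume 1, and let $M=\nabla\beta(p^*)$. We modify $\beta$ away from $p^*$ so that Theorem 3.1 applies. For $\eta>0$, choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[\eta,\infty)$, and satisfies $|\rho\varphi'(\rho)|\le\eta$. Such a function exists because $\int_0^\eta d\rho/\rho=\infty$. With $z=f-p^*$, set

$$h(f)=\beta\big(p^*+\varphi(|z|)z\big).$$

Then $\nabla h(f)=\varphi(|z|)M+O(\eta)$, uniformly in $f$. The matrices with no eigenvalue in $[1,\infty)$ form an open set, which contains the compact set $\{tM:0\le t\le1\}$. So for small $\eta$, Proposition 3.1 shows that $h$ is regular. Its fixed point is $p^*$, and $h=\beta$ on a neighborhood $V$ of $p^*$.

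Consider play with $h$ in place of $\beta$, under the growing dyadic forecast or a dyadic forecast of large order. By Theorem 3.1 and (4), $f(k)\to p^*$ almost surely. Hence there is a finite history after which, with positive probability, $f(k)$ stays in $V$ and converges to $p^*$. This history has positive probability in the actual game, since $\beta$ has full support. After it, the two processes have the same law until they leave $V$. So $p^*$ is learned. □

### 4.4 Memory versus universality

The first part of the next result concerns a forecast that must serve a whole class of games. The second concerns a forecast tuned to a single game.

**Corollary 4.1.**

1. *Let $L\ge2$ and $\delta>0$. There is a combined forecast of order $L$ that learns all equilibria of margin at least $\delta$, in all games, if and only if $L>1/(2\delta)$.*
2. *In two-player games with $m\ge3$ moves each, every equilibrium of positive margin is learned by some combined forecast of order $\lceil m/2\rceil$. Some such equilibria are learned by no combined forecast of smaller order.*

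**Proof:** We first prescribe spectra. Let the columns of $\mathcal N$ be an orthonormal basis of the vectors in $\mathbb R^m$ with zero sum. For a real $(m-1)\times(m-1)$ matrix $Y$, give each player the payoff matrix $m\tau\,\mathcal NY\mathcal N^{\mathrm T}$, with rows indexed by her own moves. The uniform profile is then an equilibrium, with Jacobian

$$\begin{pmatrix}0&Y\\Y&0\end{pmatrix}.$$

So, given at most $(m-1)/2$ nonreal numbers $\zeta_j$, we can arrange that

$$\mathcal R(p^*)=\bigcup_j\{\pm\zeta_j,\pm\bar\zeta_j\}.\tag{10}$$

*Part 1.* If $L>1/(2\delta)$, take equal weights. The discs then have radius $1/(2L)$, and Theorem 4.2 applies with any $R>1$ such that $R^{-1/2}<\delta-1/(2L)$. If $L\le1/(2\delta)$, then for any weights some disc has radius at least $\delta$. Use its highest point as $\zeta_1$ in (10), with $m=3$. The resulting equilibrium has margin at least $\delta$ and is not learned.

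*Part 2.* Include among the points $t_r$ all real parts of elements of $\mathcal R(p^*)$ that lie in $(0,1)$. Apart from the two ends of its real diameter, a disc $\mathbb D_r$ contains only points with real part strictly between $t_{r+1}$ and $t_r$. So the discs miss $\mathcal R(p^*)$. With two players, the spectrum is invariant under negation as well as conjugation. Each real part that we used thus accounts for at least four of the $2(m-1)$ eigenvalues. Hence $\lfloor(m-1)/2\rfloor+1=\lceil m/2\rceil$ discs suffice.

Conversely, let $L=\lceil m/2\rceil$, and take $\zeta_j=j/L+i/(3L)$ for $1\le j<L$ in (10). The $L-1$ intervals $[j/L-1/(3L),\,j/L+1/(3L)]$ are disjoint and lie in $(0,1)$. For a forecast of order less than $L$, one of them contains no point $t_r$. The corresponding $\zeta_j$ is then interior to a disc. □

Negative weights and coupled averages can save at most about a factor of two in part 1. To state this, let $\bar x$ be the uniform profile. A *linear forecast of order $L$* keeps $L$ tangent vectors $z(k)$ and follows

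$$z(k+1)=z(k)+\frac{Az(k)+\mathbf b\,(x(k)-\bar x)}{k+1},\qquad f(k)=\bar x+\mathbf c^{\mathrm T}z(k).\tag{11}$$

Here $A$ is a real $L\times L$ matrix whose eigenvalues have negative real parts, and $\mathbf b,\mathbf c\in\mathbb R^L$ satisfy $-\mathbf c^{\mathrm T}A^{-1}\mathbf b=1$. These conditions make the forecast asymptotically correct against stationary opponents. Outside $\Delta$, payoffs are extended multilinearly.

**Proposition 4.1.** *A linear forecast that learns all equilibria of margin at least $\delta$ in all $3\times3$ games has order at least $1/(4\delta)$.*

The proof is in Appendix B.

### 4.5 Games that defeat every average

One might hope to learn an equilibrium in every game by weighting the past in some other way. We show that this is impossible, even with unlimited memory.

An *averaging forecast* predicts each player by a convex combination of a fixed prior and that player's past moves. The weights are deterministic, but may depend arbitrarily on the player, the current stage, and the stage being weighted. All the schemes of Section 2 are averaging forecasts, if their tracking forecasts share an initial value.

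**Theorem 4.4.** *For every $\tau>0$ there is a nonempty open set $\mathcal G$ of games, with two moves per player, such that every averaging forecast learns no equilibrium in almost every game of $\mathcal G$.*

The exceptional null set cannot be removed, since a forecast that always repeats its prior is correct in some games. The last step of the proof adapts the correspondence principle of Echenique (2002).

**Proof:** Label the moves $\pm1$, and identify a mixed strategy with its mean in $[-1,1]$.

*Step 1: A planar map.* The matrices $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $-I$ have positive determinants. So there is a smooth path $T(\rho)$ of invertible matrices that equals the first for $\rho\le1/2$ and the second for $\rho\ge1$. For small $\varepsilon>0$, the map

$$H(z)=z+T(|z|/\varepsilon)z$$

sends $\mathbb R^2$ into a compact subset of $(-1,1)^2$. Its only fixed point is $0$. Choose an open square $V$ around $0$ on whose closure $\nabla H=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$.

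*Step 2: The games.* Take two groups of $\nu$ players. For a profile $f$, let $\bar f\in[-1,1]^2$ be the pair of group means. Player $i$ in group $j$ receives

$$\tau\,x_i\operatorname{artanh}H_j(\bar x^{-i}),$$

where $\bar x^{-i}$ is the pair of group means of the moves, with $x_i$ replaced by zero. Thus $\beta_i(f)=\tanh\mathbb E_f[\operatorname{artanh}H_j(\bar x^{-i})]$. Changing one other player's move from $-1$ to $1$ changes one group mean by $2/\nu$. By Chebyshev's inequality, uniformly in $f$ as $\nu\to\infty$,

$$\beta_i(f)=H_j(\bar f)+o(1),\qquad\nu\,\frac{\partial\beta_i}{\partial f_l}(f)=\partial_{j'}H_j(\bar f)+o(1),$$

for each player $l\ne i$ in group $j'$. Let $W$ be the convex set $\{f:\bar f\in V\}$. For large $\nu$:

- every equilibrium lies in $W$;
- on the closure of $W$, all off-diagonal entries of $\nabla\beta$ are positive, and all column sums exceed $2$.

Both properties persist under small changes of payoffs. Let $\mathcal G$ be an open ball of games that have them.

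*Step 3: Two games with a common history.* Fix an averaging forecast. Consider a line of games obtained by adding $sx_i$ to the payoff of every player $i$, for $s\in\mathbb R$. By Fubini's theorem, it suffices to show that an equilibrium is learned in only countably many games of $\mathcal G$ on each such line.

Suppose that an equilibrium is learned for the value $s$. By Lévy's zero–one law, there is a finite history after which, with probability greater than $1/2$, the forecasts stay in $W$ and converge to an equilibrium. There are only countably many finite histories. So if uncountably many values of $s$ qualify, two of them, $s<s'$, share such a history.

*Step 4: Comparison.* Continue both processes from this history, using common uniform random numbers to draw the moves. With positive probability both forecasts stay in $W$ and converge, to equilibria $p$ and $p'$. The two responses satisfy $\beta<\beta'$ coordinatewise, $\beta$ is monotone on $W$, and the weights are nonnegative. By induction, on this event $x(k)\le x'(k)$ and $f(k)\le f'(k)$ for all $k$. Hence $p\le p'$. But then

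$$\sum_i(p_i'-p_i)>\sum_i\big(\beta_i(p')-\beta_i(p)\big)\ge2\sum_i(p_i'-p_i),$$

which is impossible for a nonnegative sum. □

## 5 Examples

**The Shapley game:** Each player's payoff matrix is the same cyclic permutation matrix of order three. At the uniform equilibrium,

$$\mathcal R(p^*)=\{3\tau e^{\pm i\pi/3},\ 3\tau e^{\pm2i\pi/3}\}.$$

The point $3\tau e^{i\pi/3}$ is interior to $\mathbb D_{L-1}$ when $\tau<w_{L-1}/6$. So every fixed combined forecast fails to learn this equilibrium once the smoothing is small. The growing dyadic forecast learns it for every $\tau>0$.

**Networks without positive cycles:** Suppose that each of $N$ players has two moves. Suppose also that at every $f$, the product of the entries of $\nabla\beta(f)$ along any cycle of players is at most zero. Jordan's three-player matching pennies game is an example. In the cycle expansion of $\det(\mu I-\nabla\beta)$, all terms are nonnegative for $\mu>0$, and one of them is $\mu^N$. So Theorem 4.1 applies, whatever the network and the strength of the interactions.

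**Monotone games:** Suppose that $v^{\mathrm T}\nabla U(f)v\le0$ for all $f$ and all tangent $v$, as in zero-sum polymatrix games. We have $\nabla\beta=S\,\nabla U/\tau$, where $S$ is the logit covariance matrix, which is positive definite on the tangent space. A real eigenpair $(\mu,v)$ satisfies $\tau\mu\,v^{\mathrm T}S^{-1}v=v^{\mathrm T}\nabla Uv\le0$. Again Theorem 4.1 applies.

For fixed $\tau$, the hypothesis of Theorem 4.1 is open in the payoffs. The theorem therefore also covers a neighborhood of each of the last two classes.

## 6 Concluding remarks

For combinations of tracking forecasts, the tradeoff between memory and universality has an exact description. Order $L$ resolves margins down to $1/(2L)$, no finite order resolves all positive margins, and an order that grows arbitrarily slowly does. Self-reinforcement cannot be overcome at any finite order, and in some games it defeats every weighting of the past.

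The smoothing level is fixed throughout, and our memory lower bounds concern linear forecasts with constant gains. Two questions remain open. The first is whether the constant in Theorem 3.1 must be exponential in $C$. The second is how the growing dyadic forecast behaves globally when self-reinforcing directions occur only away from equilibrium. In the Shapley game with small $\tau$, for instance, we have proved convergence with positive probability, but not with probability one.

## Appendix

### A. Two results from stochastic approximation

**Proposition A.1.** *Let $z(k)$ be a bounded process that satisfies, from some deterministic time on,*

$$z(k+1)=z(k)+\frac1{k+1}\big(F(z(k))+\xi(k)\big),$$

*where $F$ is smooth and the $\xi(k)$ are uniformly bounded martingale differences. Let $F(z^*)=0$ and $J=\nabla F(z^*)$.*

1. *(Benaïm, 1999, Theorem 7.3.) Suppose that all eigenvalues of $J$ have negative real part. Suppose also that each neighborhood of $z^*$ contains $z(k)$ with positive probability for arbitrarily large $k$. Then $z(k)\to z^*$ with positive probability.*
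2. *(Brandière & Duflo, 1996, Theorem 1.) Suppose that $J$ has eigenvalues with positive real part, and let $\Pi$ be the spectral projection associated with all of them. If the conditional expectation of $|\Pi\xi(k)|$ given the past is bounded away from zero, then $z(k)\to z^*$ with probability zero.*

### B. Proofs of Theorem 4.2 and Proposition 4.1

*Step 1: Reduction to a transfer function.* After finitely many stages, a combined forecast has the form (11), with $A=-\operatorname{diag}(\lambda_\ell)$, $\mathbf b=(\lambda_\ell)$, and $\mathbf c=(w_\ell)$. For any linear forecast, let $G(s)=\mathbf c^{\mathrm T}(sI-A)^{-1}\mathbf b$. For a combined forecast,

$$G(s)=\sum_\ell\frac{w_\ell\lambda_\ell}{s+\lambda_\ell}.$$

In play, (11) has the form required by Proposition A.1, with noise $\xi(k)=\mathbf b\otimes(x(k)-p(k))$. The state is bounded because $A$ is stable. The equilibrium corresponds to $z^*=-A^{-1}\mathbf b\otimes(p^*-\bar x)$.

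The events $f(k)\to p^*$ and $z(k)\to z^*$ coincide almost surely. Indeed, the second implies the first. On the first, $p(k)\to p^*$, while $\sum_k\xi(k)/(k+1)$ converges almost surely, so the stable linear recursion (11) converges to $z^*$.

With $M=\nabla\beta(p^*)$, the Jacobian at $z^*$ is

$$J=A\otimes I+\mathbf b\mathbf c^{\mathrm T}\otimes M.$$

Triangularizing $M$ shows that the eigenvalues of $J$ are those of the matrices $A+\mu\mathbf b\mathbf c^{\mathrm T}$, where $\mu$ runs over the eigenvalues of $M$. Moreover,

$$\det(sI-A-\mu\mathbf b\mathbf c^{\mathrm T})=\det(sI-A)\,(1-\mu G(s)).$$

So a number $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue of $J$ exactly when $G(s)\in\mathcal R(p^*)$.

*Step 2: If $G(s)\in\mathcal R(p^*)$ for some $s$ with $\operatorname{Re}s>0$, then $p^*$ is not learned.* Let $G(s)=1/\mu$, and let $v^{\mathrm T}$ be a left eigenvector of $M$ for $\mu$. Then $\mathbf c^{\mathrm T}(sI-A)^{-1}\otimes v^{\mathrm T}$ is a left eigenvector of $J$ for $s$. It takes the same value on $\Pi\xi(k)$ as on $\xi(k)$, namely

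$$v^{\mathrm T}(x(k)-p(k))/\mu.$$

The differences of vertices span the tangent space, so $v^{\mathrm T}$ separates some two vertices. Every vertex is played with probability bounded away from zero. Hence the conditional mean of the modulus of this expression is bounded away from zero, and part 2 of Proposition A.1 applies.

*Step 3: Proof of part 1 of Theorem 4.2.* Let $\operatorname{Re}s\ge0$. Choose $r$ with $\lambda_r$ closest to $|s|$ on a logarithmic scale, taking $r=0$ if $s=0$. Then

$$\Big|\frac{\lambda_\ell}{s+\lambda_\ell}\Big|\le\frac{\lambda_\ell}{|s|}\le R^{-1/2}\quad(\ell<r),\qquad\Big|\frac{\lambda_\ell}{s+\lambda_\ell}-1\Big|\le\frac{|s|}{\lambda_\ell}\le R^{-1/2}\quad(\ell>r).$$

The number $\lambda_r/(s+\lambda_r)$ lies in the disc with diameter $[0,1]$. So $G(s)$ is within $R^{-1/2}$ of $\mathbb D_r$, and it is not in $\mathcal R(p^*)$. By Step 1, all eigenvalues of $J$ have negative real part.

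If moves were drawn independently from $p^*$ at every stage, Lemma 2.1 would give $z(k)\to z^*$. So there are arbitrarily long finite histories that lead into any given neighborhood of $z^*$. Each has positive probability in actual play, and part 1 of Proposition A.1 applies.

*Step 4: Proof of part 2 of Theorem 4.2.* Let $\Omega=G(\{\operatorname{Re}s>0\})$. For $L=1$, this is the interior of $\mathbb D_0$, and Step 2 applies. Let $L\ge2$. Since $0,1\notin\mathcal R(p^*)$, it suffices to show that, for any gains,

$$\mathbb D_r\setminus\{0,1\}\subset\Omega.\tag{12}$$

For $\omega>0$, put $\theta_\ell=2\arctan(\omega/\lambda_\ell)\in(0,\pi)$. These angles are nonincreasing in $\ell$, and

$$\frac{\lambda_\ell}{i\omega+\lambda_\ell}=\frac{1+e^{-i\theta_\ell}}2.$$

The disc $\mathbb D_r$ has center $m_r=t_{r+1}+w_r/2$ and radius $w_r/2$. Direct substitution gives

$$\begin{aligned}2\operatorname{Re}\big[e^{i\theta_r}(G(i\omega)-m_r)\big]=w_r&+\sum_{\ell<r}w_\ell\big(\cos(\theta_\ell-\theta_r)+\cos\theta_r\big)\\&+\sum_{\ell>r}w_\ell\big(\cos(\theta_r-\theta_\ell)-\cos\theta_r\big).\end{aligned}$$

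For $\ell<r$ we have $0\le\theta_\ell-\theta_r<\pi-\theta_r$. For $\ell>r$ we have $0\le\theta_r-\theta_\ell<\theta_r$. So all terms of both sums are positive, and there is at least one term. Hence $G(i\omega)\notin\mathbb D_r$. By conjugation, the same holds for $\omega<0$.

The set $\Omega$ is open, and its boundary lies in $G(i\mathbb R)\cup\{0\}$. As $G(0)=1$, the connected set $\mathbb D_r\setminus\{0,1\}$ misses this boundary. It also meets $\Omega$, because $G$ maps $(0,\infty)$ onto $(0,1)$. This proves (12). □

*Step 5: Proof of Proposition 4.1.* We use a standard Hankel operator argument from model reduction (see Glover, 1984). Let $\phi(t)=\mathbf c^{\mathrm T}e^{At}\mathbf b$ for $t>0$, and define on $L^2(0,\infty)$

$$(\Gamma u)(t)=\int_0^\infty\phi(t+t')u(t')\,dt'.$$

This operator has rank at most $L$ and trace $\int_0^\infty\phi(2t)\,dt=G(0)/2=1/2$. So $\|\Gamma\|\ge1/(2L)$.

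After reflecting $u$, the operator $\Gamma$ is a restriction of convolution with the odd extension of $\phi$. The Fourier transform of that extension is $2i\operatorname{Im}G(i\omega)$. By Plancherel's theorem,

$$\sup_\omega|\operatorname{Im}G(i\omega)|\ge\frac1{4L}.$$

If $L<1/(4\delta)$, continuity gives an $s$ with $\operatorname{Re}s>0$ and $|\operatorname{Im}G(s)|>\delta$. Take $\zeta_1=G(s)$ and $m=3$ in (10). The resulting equilibrium has margin greater than $\delta$, and by Step 2 it is not learned. □
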